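# The sample complexity of Nash equilibria in convex games with uncertain affine constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nash equilibria of a game with sampled constraints can be certified by certifying every feasible point. We show that for convex games with affine constraints, without monotonicity, no algorithm improves on this by more than a constant factor in the worst case. Consider games with $n\ge22$ variables and $r$ affine constraints per scenario, and let $\epsilon\le1/128$ and $\beta\le1/4$. The worst-case number of scenarios needed to find, with confidence $1-\beta$, a profile with violation probability at most $\epsilon$ and no profitable robustly feasible deviation is $\Theta\big((n\ln(r/\epsilon)+\ln(1/\beta))/\epsilon\big)$. For rules that select an equilibrium of the sampled game we determine the leading constant to within one. With one constraint per scenario, acting on a fixed number $d\ge4$ of variables, their minimax expected violation is asymptotically between $\lfloor d/2\rfloor-1$ and $\lfloor d/2\rfloor$ times $\ln N/N$. The upper value holds even for the worst feasible point. The games that force these logarithms are bilinear, depend on the accuracy or sample size, and always have an equilibrium with zero violation probability. We also give one fixed game in four variables in which every selection rule has worst-case expected violation $\Omega(\ln N/N)$.

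**Keywords:** Scenario approach, Multi-agent games, Nash equilibria, Sample complexity, Equilibrium selection

## 1. Introduction

Noncooperative games model the operation of power, traffic and communication networks. The agents' constraints in such systems are often known only through data. It is then natural to impose the constraints seen in $N$ independent scenarios, compute a Nash equilibrium (NE), and ask how likely it is to violate the next scenario.

For convex programs in $n$ variables, the scenario approach answers this question (Calafiore and Campi, 2006; Campi and Garatti, 2008). A violation probability of at most $\epsilon$ is reached with confidence $1-\beta$ after
$$O\big((n+\ln(1/\beta))/\epsilon\big)\tag{1}$$
scenarios, however many inequalities each scenario contains. Extensions cover non-convex decisions through the size of a support subsample (Campi et al., 2018), and rules with LP-type structure (Calafiore, 2026).

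Paccagnan and Campi (2019) carried the theory to games whose sampled equilibrium is always unique. That equilibrium is a stable compression scheme of size $n$, so (1) holds for it (Bousquet et al., 2020). Fele and Margellos (2021) treat uncertain costs. For games with many equilibria, Pantazis et al. (2020) bound the violation probability of the worst point of the sampled polytope, which covers the output of any NE seeking algorithm. Later work certifies smaller sets, such as the solution set of a variational inequality (Fabiani et al., 2022) or a neighbourhood of an equilibrium (Pantazis et al., 2024).

The classical a priori bound for the whole polytope has $n\ln(r/\epsilon)$ in place of $n$ in (1), where $r$ is the number of inequalities per scenario (Blumer et al., 1989; see also Alamo et al., 2009). This looks wasteful, since only one equilibrium is implemented and each is supported by at most $n$ constraints. We ask whether a well-designed algorithm can recover (1), and show that it cannot. Our contributions are as follows.

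1. We determine the worst-case sample complexity up to universal constants, for $n\ge22$, $r\ge1$, $\epsilon\le1/128$ and $\beta\le1/4$ (Theorem 1). It has the order of the whole-polytope bound. The lower bound covers all algorithms whose output admits no profitable robustly feasible deviation, including those that discard or relax constraints.
2. For equilibrium selection, with $r=1$ and a fixed number $d\ge4$ of constrained variables, we determine the leading constant of the minimax violation to within one (Theorem 2). To first order and in the worst case, the best rule in dimension $d$ is no better than the worst feasible point in dimension $d-2$.
3. The games above depend on $r$ and $\epsilon$, or on $N$. We also give a fixed bilinear game in four variables in which no selection rule achieves the distribution-free rate $1/N$ (Theorem 3).

The upper bounds use standard arguments; the lower bounds are the new part. Coupon-collector lower bounds are familiar in learning theory, for badly chosen consistent hypotheses (Auer and Ortner, 2007) and for proper learners (Daniely and Shalev-Shwartz, 2014; Bousquet et al., 2020). For proper learners they require a large Helly number, which halfspaces in fixed dimension do not have. Our obstruction comes instead from the fixed-point index. The construction borrows the encoding of graphs in vector fields from Hirsch et al. (1989) and Papadimitriou (1994). Its passage from fixed points to bilinear games is in the spirit of McLennan and Tourky (2005).

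Section 2 describes the setting and a motivating estimation problem. Section 3 proves the main results, Section 4 presents the explicit example, and Section 5 concludes. The Appendix states the external results used.

## 2. Scenario-based games with uncertain affine constraints

### 2.1 Gaming set-up

Agent $m\in\{1,\dots,M\}$ chooses $x^m\in X^m$ and has cost $J_m(x^m,x^{-m})$. Let $X=\prod_mX^m\subset\mathbb R^n$. A scenario $\delta$, with unknown law $\mathbb P$, imposes $x\in X_\delta=\prod_mX^m_\delta$.

**Assumption 1.**
1. Each $X^m$ is compact and convex. Each $J_m$ is continuous, and convex in $x^m$.
2. Each $X_\delta$ is defined by at most $r$ non-strict affine inequalities.
3. Any finitely many of the sets $X_\delta$ have a common point in $X$.

Given i.i.d. scenarios $\delta_1,\dots,\delta_N$, the *scenario game* is played on $\Pi_N=X\cap\bigcap_iX_{\delta_i}$. It has a NE (Rosen, 1965). As in Pantazis et al. (2020), the violation probabilities of a point and of the feasible set are
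$$V(x)=\mathbb P\{x\notin X_\delta\},\qquad \mathbb V(\Pi_N)=\sup_{x\in\Pi_N}V(x).$$
We make the customary measurability assumptions. All distributions in our lower bounds have finite support.

**Definition 1.** A profile $x\in X$ is an *$\epsilon$-solution* if $V(x)\le\epsilon$ and, for every $m$,
$$J_m(x)\le J_m(y^m,x^{-m})\quad\text{for all }y^m\in X^m\text{ with }\mathbb P\{y^m\in X_\delta^m\}=1.\tag{2}$$

A $0$-solution is a NE of the robust game. Condition (2) is deliberately weak, which strengthens the lower bound. Almost surely, all robustly feasible strategies satisfy the sampled constraints, as one sees by taking a countable dense subset of them. Hence (2) holds at every NE of the scenario game, even after constraints are discarded or relaxed.

**Definition 2.** An *algorithm* is a possibly randomized map from multi-samples to $X$. It may depend on the game but not on $\mathbb P$. A *selection rule* is an algorithm that returns a NE of the game constrained by some subset of the observed scenarios, for instance all of them.

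### 2.2 A hidden matching problem

Let $A$ and $B$ be disjoint sets with $|A|=h+1$ and $|B|=h\ge2$. An *edge* is a pair $\{i,j\}$ with $i\in A$ and $j\in B$. A uniformly random injection $\pi:B\to A$ defines a *hidden matching* of $h$ edges, which misses exactly one vertex $i^*\in A$. Finding $i^*$ from sampled edges requires seeing nearly all of them.

**Lemma 1.** Make $s$ independent draws, independently of $\pi$. Each draw reveals at most one edge, and reveals the edge at any given $j\in B$ with probability $p<1$. Any guess based on the draws, and on other information independent of $\pi$ and the draws, equals $i^*$ with probability at most $1/\mu$, where $\mu=h(1-p)^s$.

*Proof.* Let $Z$ be the number of unrevealed edges. Given the observations, $i^*$ is uniform on the $Z+1$ uncovered vertices of $A$. Indicators of empty bins are negatively associated (Dubhashi and Ranjan, 1998), so $\mathbb E\,t^Z\le e^{-\mu(1-t)}$ for $t\in[0,1]$. Integrating over $t$ gives $\mathbb E[1/(Z+1)]\le1/\mu$. ∎

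We will turn the vertices of $A$ into equilibria of index $+1$, and those of $B$ into equilibria of index $-1$. Each edge will become an affine constraint that removes its two endpoints and creates no equilibrium elsewhere. The only reliable equilibrium then corresponds to $i^*$.

## 3. Probabilistic limits of equilibrium seeking

### 3.1 Realizing matchings by bilinear games

To obtain the leading constant, we nest the matching problem $L$ times, at a cost of two constrained variables per additional level.

Let $K=A\cup B$, with $\sigma_k=+1$ on $A$ and $\sigma_k=-1$ on $B$. A *node* is a word $\omega$ of signs, of length between $0$ and $L-1$. A *label* is a sequence $(k_1,\dots,k_L)\in K^L$. It *meets* a pair $(\omega,e)$, consisting of a node and an edge, if for some $0\le l<L$
$$\omega=(\sigma_{k_1},\dots,\sigma_{k_l})\quad\text{and}\quad k_{l+1}\in e.$$
Different labels meet different sets of pairs. A set $S$ of pairs is *admissible* if its edges at each node are pairwise disjoint.

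**Proposition 1.** Let $h\ge2$ and $L\ge1$. There is a two-agent game in $6L+16$ variables, with bilinear costs and polytopic strategy sets, together with closed halfspaces $H_{\omega,e}$, such that:

1. The halfspaces involve only $2L+2$ variables of agent 1, and have a common point in $X$.
2. For every admissible $S$, each NE of the game constrained by $\{H_{\omega,e}:(\omega,e)\in S\}$ *has a label*. This means that it lies outside $H_{\omega,e}$ for all pairs met by the label, and in the interior of $H_{\omega,e}$ for all other pairs.

*Proof.*

**Step 1: cancelling pairs of zeros.** Let $U$ be the closed unit ball of $\mathbb R^3$ and $\mathbb S^2$ its boundary. Choose interior points $o_k$, $k\in K$, no four of them coplanar. Draw each edge as a segment, so that two segments meet only at a common endpoint. Choose pairwise disjoint closed balls $D_k$ centred at $o_k$, each meeting only the segments that end at $o_k$.

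Let $T_e$ be the closed $2\rho$-neighbourhood of the segment $e$, and let $U_k=o_k+\rho U$. For small $\rho>0$:

- each $T_e$ lies in the interior of $U$, and $U_k\subset D_k$;
- $T_e\cap D_k=\emptyset$ if $k\notin e$;
- two different tubes meet only inside the ball $D_k$ of a common endpoint.

Let $U'=U\setminus\bigcup_k\operatorname{int}U_k$. Prescribe the values $u$ on $\partial U$ and $\sigma_k(u-o_k)/\rho$ on $\partial U_k$. The antipodal map of $\mathbb S^2$ has degree $-1$, so the total degree on $\partial U'$ is $1-\sum_k\sigma_k=0$. By Fact A these values extend to a continuous map $\phi_0:U'\to\mathbb S^2$.

For $e=\{i,j\}$, the convex body $T_e$ contains $U_i$ and $U_j$ in its interior and misses the other $U_k$. Thus $\phi_0$ has degree $\sigma_i+\sigma_j=0$ on $\partial T_e$, and its restriction extends to a continuous map $\phi_e:T_e\to\mathbb S^2$.

We also need continuous functions $\lambda_k\ge0$ on $U$, with $\sum_k\lambda_k\le1$, such that
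$$\lambda_k=0\text{ on }\partial U,\qquad\lambda_k=1\text{ on }U_k,\qquad\lambda_i+\lambda_j=1\text{ on }T_{\{i,j\}}.$$
On $T_{\{i,j\}}$ put
$$\lambda_i(u)=\frac{\operatorname{dist}(u,D_j)}{\operatorname{dist}(u,D_i)+\operatorname{dist}(u,D_j)},\qquad\lambda_j=1-\lambda_i,$$
and set the other coordinates to zero. These definitions agree where tubes overlap. Put $\lambda=0$ on $\partial U$, extend by Tietze's theorem, and project onto $\{\lambda\ge0,\ \sum_k\lambda_k\le1\}$.

**Step 2: nesting.** Fix an admissible $S$. For words $\omega$ of length $L$ let $\Phi_S^\omega(u)=u$. For a node $\omega$ define
$$\Phi_S^\omega(u)=\begin{cases}\phi_e(u),&u\in T_e\text{ and }(\omega,e)\in S,\\ \sigma_k\,\Phi_S^{\omega\sigma_k}\big((u-o_k)/\rho\big),&u\in U_k\text{ and no edge of }S\text{ at }\omega\text{ contains }k,\\ \phi_0(u),&\text{otherwise.}\end{cases}\tag{3}$$
By induction, each $\Phi_S^\omega$ is continuous on $U$ and is the identity on $\partial U$. Write $\Phi_S$ for the map at the empty word.

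**Step 3: the halfspaces.** Split $\mathbb R^{2L+2}$ into $L+1$ coordinate planes. Assign to each node $\omega$ two different planes $E_{\omega,+}$ and $E_{\omega,-}$, so that $E_{\omega,\sigma}$ is not assigned to $\omega\sigma$ or to any of its descendants. This is possible because at most $L-1$ planes are excluded at any node.

Choose distinct numbers $\tau_k\in[1,2]$ and put $\kappa=\frac14\min_{k\ne k'}(1-\tau_{k'}/\tau_k)^2\le\frac1{16}$. Choose $\eta>0$ with
$$4L\eta\le\kappa,\qquad512L\eta^2<\min_{k\ne k'}|\tau_k^{-2}-\tau_{k'}^{-2}|.\tag{4}$$
List the nodes with ancestors before descendants, and give them the scales $\theta_\omega=1,\eta,\eta^2,\dots$ in this order. With $t=\theta_\omega\tau_k$, define two vectors in the plane $E_{\omega,\sigma_k}$:
$$v_{\omega,k}=(t,-t^2),\qquad a_{\omega,k}=(2/t,\ 1/t^2).$$
For $e=\{i,j\}$ let $a_{\omega,e}=a_{\omega,i}+a_{\omega,j}$ and
$$H_{\omega,e}=\{w\in\mathbb R^{2L+2}:a_{\omega,e}^\top w\le1-\kappa\}.$$
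All these halfspaces contain the origin. Their normals have nonnegative entries and satisfy $\theta_\omega^{-2}/4\le\|a_{\omega,e}\|\le4\theta_\omega^{-2}$.

Vectors $a$ and $v$ in the same plane, with parameters $t$ and $t'$, have inner product $1-(1-t'/t)^2$. Therefore $a_{\omega,e}^\top v_{\omega',k}$

- equals $1$ if $\omega'=\omega$ and $k\in e$;
- lies in $[0,1-4\kappa]$ if $\omega'=\omega$ and $k\notin e$;
- lies in $[0,4\eta]$ if $\omega'$ is listed after $\omega$;
- is nonpositive if $\omega'$ is listed before $\omega$.

For $u\in U$, start with $u_0=u$ and the empty word $\omega_0$. As long as $l<L$ and $u_l$ lies in some $U_k$, put
$$k_{l+1}=k,\qquad u_{l+1}=(u_l-o_k)/\rho,\qquad\omega_{l+1}=\omega_l\sigma_k.$$
The nodes among these words, $\omega_0,\dots,\omega_{\bar l}$ with $\bar l\le L-1$, are *visited* by $u$. Define
$$Q(u)=\sum_{l=0}^{\bar l}\sum_{k\in K}\lambda_k(u_l)\,v_{\omega_l,k}.$$
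The map $Q$ is continuous because $\lambda$ vanishes on $\partial U$. For $l<\bar l$ the inner sum equals $v_{\omega_l,k_{l+1}}$, which is orthogonal to the normals at all later visited nodes.

Write $\lambda_e=\sum_{k\in e}\lambda_k$. The inner products above and (4) give
$$\lambda_e(u_l)\le a_{\omega_l,e}^\top Q(u)\le1+\kappa-4\kappa\big(1-\lambda_e(u_l)\big),\tag{5}$$
$$a_{\omega,e}^\top Q(u)\le\kappa\quad\text{if }\omega\text{ is not visited.}\tag{6}$$
So $Q(u)$ can violate $H_{\omega_l,e}$ only if $\lambda_e(u_l)>1/2$, and the excess is at most $2\kappa$. If $u_l\in T_e$, it does violate this constraint, with excess at least $\kappa$.

In particular, $Q(u)$ violates at most one constraint of $S$ at each visited node, and none elsewhere. Call the one at the earliest node the *first violated constraint*. When $u_l\in U_k$, the violated edges at $\omega_l$ are exactly those containing $k$. It follows from (3) that $\Phi_S(u)$ depends on $S$ only through the first violated constraint, or its absence.

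**Step 4: the projection identifies the first violated constraint.** Let $w_S(u)$ be the Euclidean projection of $Q(u)$ onto the intersection of the halfspaces of $S$. We claim that, for admissible $S$ and $S'$,
$$w_S(u)=w_{S'}(u)\quad\Longrightarrow\quad\Phi_S(u)=\Phi_{S'}(u).\tag{7}$$

First project $Q(u)$ onto the intersection of only those halfspaces of $S$ that it violates. The result is $Q(u)-\sum_f\mu_fa_f$, where $f$ ranges over the violated constraints and $\mu_f\ge0$. All normals are nonnegative, so this point also satisfies the other constraints of $S$. It therefore equals $w_S(u)$. If $\mu_f>0$ then constraint $f$ is active, so $\mu_f\|a_f\|^2$ is at most its excess. Hence $\|\mu_fa_f\|\le2\kappa/\|a_f\|$.

If neither $S$ nor $S'$ has a violated constraint, (7) is clear. Otherwise let $\omega_l$ be the earliest node at which one of them has one, say $(\omega_l,e)\in S$. Put $\theta=\theta_{\omega_l}$. Equality of the projections gives
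$$Q(u)-w_S(u)=\mu\,a_{\omega_l,e}+z=\mu'a_{\omega_l,e'}+z',\qquad\|z\|,\|z'\|\le8L\kappa\eta^2\theta^2.$$
Here $z$ and $z'$ collect the terms from later visited nodes, and $e'$ is the violated edge of $S'$ at $\omega_l$. We set $\mu'=0$ if there is no such edge. It suffices to show that $e'$ exists and equals $e$.

If $l=\bar l$, then $z=z'=0$ and $\mu>0$. Normals of different edges are not proportional, so $e'=e$.

If $l<\bar l$, then $k=k_{l+1}$ belongs to $e$, and to $e'$ if it exists. Feasibility of $w_S(u)$ gives $\mu\|a_{\omega_l,e}\|^2+a_{\omega_l,e}^\top z\ge\kappa$. Since $|a_{\omega_l,e}^\top z|\le32L\kappa\eta^2\le\kappa/2$, we get $\mu\ge\kappa\theta^4/32$.

The vectors $z$ and $z'$ have no component in $E_{\omega_l,\sigma_k}$. Comparing components in this plane shows $\mu'=\mu$, so $e'$ exists. Write $e=\{k,j\}$ and $e'=\{k,j'\}$. Then
$$\frac{\kappa\theta^2}{32}\,|\tau_j^{-2}-\tau_{j'}^{-2}|\le\mu\|a_{\omega_l,j}-a_{\omega_l,j'}\|=\|z-z'\|\le16L\kappa\eta^2\theta^2.$$
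By (4), $j=j'$. This proves (7).

**Step 5: a variational inequality.** Extend $\Phi_S(u)=u$ and $Q(u)=w_S(u)=0$ to the rest of the cube $[-1,1]^3$. Let $Y$ be the product of this cube with a box containing all the points $w_S(u)$.

By (7), the formula $\Phi(u,w_S(u))=\Phi_S(u)$ defines a continuous map on a finite union of compact graphs. Extend it to $Y$ by Tietze's theorem, and set
$$F(u,w)=\big(\Phi(u,w),\ w-Q(u)\big).$$
The map $F$ does not depend on $S$.

Let $Y_S$ be the part of $Y$ satisfying the constraints of $S$. Suppose that $y=(u,w)\in Y_S$ solves
$$F(y)^\top(y'-y)\ge0\quad\text{for all }y'\in Y_S.\tag{8}$$
Varying $w$ gives $w=w_S(u)$. Varying $u$ then gives $\Phi_S(u)^\top(u'-u)\ge0$ for all $u'$ in the cube. The choice $u'=0$ excludes $\|u\|\ge1$, so $u$ is interior and $\Phi_S(u)=0$.

Since $\phi_0$ and the $\phi_e$ never vanish, the second case of (3) must apply at all $L$ levels. Thus $(k_1,\dots,k_L)$ is a label that meets no pair of $S$. By (5) and (6), $a_{\omega,e}^\top Q(u)$ is at least $1$ for the pairs met by this label, and at most $1-3\kappa$ for all others. Hence $w=Q(u)$. Every solution of (8) therefore lies in the open set $O$ of points that have a label.

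**Step 6: the game.** Let $\Lambda\subset Y$ be finite. Agent 1 chooses $y\in Y\subset\mathbb R^{2L+5}$, subject to the constraints of $S$. Agent 2 chooses
$$(p,s,f)\in\operatorname{conv}\{(\xi,\|\xi\|^2,F(\xi)):\xi\in\Lambda\}\subset\mathbb R^{4L+11}.$$
The costs are $J_1=f^\top y$ and $J_2=s-2y^\top p$.

At the generator indexed by $\xi$, the cost $J_2$ equals $\|\xi-y\|^2-\|y\|^2$. At a best response, $f$ is therefore an average of values of $F$ at the points of $\Lambda$ nearest to $y$. As $\Lambda$ becomes dense, $\|f-F(y)\|\to0$ uniformly.

Suppose that arbitrarily dense sets $\Lambda$ allowed an admissible $S$ and a NE with $y\notin O$. Along a subsequence, $S$ would be constant and $y$ would converge to a solution of (8) outside $O$. This contradicts Step 5. Any sufficiently dense $\Lambda$ gives the required game. ∎

**Remark 1.** Suppose that all scenarios use constraints from one admissible set $S$. The game constrained by all of $S$ has a NE $x^*$, and by Proposition 1 no constraint of $S$ is active at $x^*$. By convexity, $x^*$ is a NE of every scenario game, and $V(x^*)=0$. The difficulty below lies entirely in identifying it.

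### 3.2 Sample complexity

Let $N^*(n,r,\epsilon,\beta)$ be the least $N$ with the following property. Every game in at most $n$ variables has an algorithm that, for every $\mathbb P$ satisfying Assumption 1, returns an $\epsilon$-solution from $N$ scenarios with probability at least $1-\beta$.

**Theorem 1.** There are universal constants $c_1,c_2>0$ such that, for $n\ge22$, $r\ge1$, $0<\epsilon\le1/128$ and $0<\beta\le1/4$,
$$c_1\,\frac{n\ln(r/\epsilon)+\ln(1/\beta)}{\epsilon}\le N^*(n,r,\epsilon,\beta)\le c_2\,\frac{n\ln(r/\epsilon)+\ln(1/\beta)}{\epsilon}.$$
At the upper sample size, $\mathbb V(\Pi_N)\le\epsilon$ with probability at least $1-\beta$, so any NE of the scenario game may be returned.

*Proof.* For $2Nr\ge n$, a collection of $2Nr$ affine inequalities in $n$ variables has at most $(2eNr/n)^n$ violation patterns. For $N\ge8/\epsilon$, Fact B gives
$$\mathbb P^N\{\mathbb V(\Pi_N)>\epsilon\}\le2(2eNr/n)^n\,2^{-\epsilon N/2},$$
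which yields the upper bound.

For the lower bound, put $h=\lceil r/(8\epsilon)\rceil$, so that $16r\le h<r/(4\epsilon)$. Take $C=\lfloor n/22\rfloor$ non-interacting copies of the game of Proposition 1 with $L=1$. Draw an independent hidden matching in each copy $c$, with missing vertex $i_c^*$. A scenario chooses a copy uniformly and imposes $r$ independent uniform edges of its matching.

Suppose that $N\le Ch\ln h/(32r)$, and let $\hat x$ be the output of any algorithm. By Markov's inequality, copy $c$ receives at most $8N/C$ scenarios with probability at least $7/8$. In that case it receives $s\le(h\ln h)/4$ edges, and
$$h(1-1/h)^s\ge he^{-2s/h}\ge\sqrt h\ge4.$$
Apply Lemma 1 conditionally on the copies chosen by the scenarios. The part of $\hat x$ in copy $c$ has label $i^*_c$ with probability at most $1/8+1/4=3/8$. By Markov's inequality again, with probability greater than $1/4$ at least $C/2$ copies fail to have this label.

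Suppose that this happens and that $\hat x$ satisfies (2). If $\hat x$ satisfied all the constraints of the matching in copy $c$, its part there would be a NE under the full matching. It would then have a label contained in no edge of the matching, which must be $i^*_c$. So $\hat x$ violates a matching constraint in at least $C/2$ copies, and
$$V(\hat x)\ge\tfrac12\big(1-(1-1/h)^r\big)\ge\frac r{4h}>\epsilon.$$
The algorithm thus fails with probability greater than $1/4$ on average over the matchings, and hence for some fixed choice of them. We conclude that
$$N^*\ge\frac{\lfloor n/22\rfloor\ln(r/(8\epsilon))}{256\,\epsilon}.$$

For the confidence term, consider one agent minimizing $x\in[0,1]$. If the constraint is always vacuous, the algorithm must return $0$ with probability at least $3/4$. If instead the constraint $x\ge1/2$ has probability $2\epsilon$, the algorithm then fails with probability at least $\frac34(1-2\epsilon)^N$. So $N^*\ge\ln(3/(4\beta))/(4\epsilon)$. The two bounds together prove the theorem. ∎

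Letting $r\to\infty$ gives the following consequence.

**Corollary 1.** Let $n\ge22$, $\epsilon\le1/128$ and $\beta\le1/4$, and allow arbitrary closed convex constraints. No sample size depending only on $n$, $\epsilon$ and $\beta$ suffices to find $\epsilon$-solutions with confidence $1-\beta$ in all bilinear games.

### 3.3 The leading constant

Now let $r=1$. Consider games in which the uncertain constraints involve at most $d$ specified variables, the total number of variables being arbitrary. Under Assumption 1, define
$$R_N(d)=\sup_{\text{games}}\ \inf_{\text{selection rules}}\ \sup_{\mathbb P}\ \mathbb E\,V(\hat x),\qquad W_N(d)=\sup_{\text{games}}\ \sup_{\mathbb P}\ \mathbb E\,\mathbb V(\Pi_N).$$

**Theorem 2.** For each fixed $d\ge4$, as $N\to\infty$,
$$\big(\lfloor d/2\rfloor-1-o(1)\big)\frac{\ln N}N\le R_N(d)\le W_N(d)\le\big(\lfloor d/2\rfloor+o(1)\big)\frac{\ln N}N.$$
The lower bound holds already for two-agent bilinear games in at most $3d+10$ variables. The upper bound also holds for $d=2,3$.

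*Proof.* The middle inequality follows by returning any NE of the scenario game.

For the lower bound, fix $\gamma>0$. Let $L=\lfloor d/2\rfloor-1$, let $g=2^L-1$ be the number of nodes, and put $h=\lceil(1+\gamma)N/(g\ln N)\rceil$. In the game of Proposition 1, draw an independent hidden matching at each node $\omega$, with missing vertex $i_\omega^*$. Let $\mathbb P$ be uniform on the resulting $gh$ constraints.

The output of a selection rule has a label $(k_1,\dots,k_L)$. Put $\omega_l=(\sigma_{k_1},\dots,\sigma_{k_l})$, and regard $k_{l+1}$ as a guess of $i^*_{\omega_l}$. There is at most one guess per node. By Lemma 1, the probability that some guess is correct is at most
$$\frac g{h\,(1-1/(gh))^N}=N^{-\gamma/(1+\gamma)+o(1)}.$$
If no guess is correct, each $k_{l+1}$ lies in exactly one edge of the matching at $\omega_l$. Then
$$V(\hat x)=\frac L{gh}=\Big(\frac L{1+\gamma}-o(1)\Big)\frac{\ln N}N.$$
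Averaging over the matchings and letting $\gamma\downarrow0$ proves the lower bound.

For the upper bound we use a large auxiliary sample, as in Komlós et al. (1992). Let $b=\lfloor d/2\rfloor$, $\ell=\lceil\ln N\rceil$ and $\epsilon=(b+\gamma)\ln N/N$. Extend the sample to $\ell N$ scenarios.

If $\mathbb V(\Pi_N)>\epsilon$, choose $x\in\Pi_N$ with $V(x)>\epsilon$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. With at least this conditional probability, $x$ violates $k_0=\lfloor\epsilon(\ell-1)N\rfloor$ or more of the new scenarios.

Under a random ordering, a fixed set of $k$ scenarios avoids the first $N$ positions with probability at most $e^{-k/\ell}$. Exchangeability and Fact C give
$$\mathbb P^N\{\mathbb V(\Pi_N)>\epsilon\}\le2C_d(\ell N)^b\sum_{k\ge k_0}(k+1)^de^{-k/\ell}=N^{-\gamma+o(1)},$$
since $k_0/\ell=(b+\gamma)\ln N-O(1)$. Using this for a small $\gamma$ and for $\gamma=2$,
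$$\mathbb E\,\mathbb V(\Pi_N)\le\big(b+\gamma+(b+2)N^{-\gamma+o(1)}\big)\frac{\ln N}N+N^{-2+o(1)}.$$
Letting $\gamma\downarrow0$ concludes the proof. ∎

## 4. An explicit example

We now give a single game in which the logarithm appears at all large sample sizes.

### 4.1 A bilinear game in four variables

Agent 1 chooses $u\in[-1,2]$. Agent 2 chooses $(v,p,q)$ with $0\le v\le1$ and $p,q\in[v^2,2]$. The costs are
$$J_1=u(q-p),\qquad J_2=p+q-4uv.\tag{9}$$
For an open interval $I=(\alpha,\alpha')$, let $\psi_I(v)=(v-\alpha)(\alpha'-v)$. A *positive* interval imposes $p\ge v^2+\psi_I(v)$, and a *negative* interval imposes $q\ge v^2+\psi_I(v)$. Both constraints are affine, since the terms in $v^2$ cancel.

At level $j\ge1$ we use the intervals
$$I_{j,i}=\big((i-\tfrac23)9^{-j},\ (i+\tfrac23)9^{-j}\big),\qquad i=0,1,\dots$$
Their endpoints have denominator $3^{2j+1}$ in lowest terms, and no two intervals share an endpoint. The choice $p=q=2$ satisfies all the constraints.

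The *anchor* of $I_{j,i}$ is $3t\cdot9^{-j}$, where $3t$ is the multiple of $3$ nearest to $i$. If the anchor is an endpoint of an interval, necessarily of lower level, then $I_{j,i}$ takes the sign of that interval. Otherwise it is negative if the anchor is $1$, and positive if not. In particular, intervals containing $0$ are positive and intervals containing $1$ are negative.

Call $\{I_{j,3t},I_{j,3t+1},I_{j,3t+2}\}$, for $0\le t\le9^j/3$, a *group*. Overlapping intervals of the same level from different groups have the same anchor, and hence the same sign.

**Lemma 2.** Impose finitely many intervals from the groups, at most one from each. Then every NE of (9) has $p=q=v^2$. Consequently it violates the constraint of an interval $I$ exactly when $v\in I$.

*Proof.* Let $\psi^+$ be the maximum of $0$ and the functions $\psi_I$ of the imposed positive intervals. Define $\psi^-$ likewise. Both are $1$-Lipschitz. At a NE we have $p=v^2+\psi^+(v)$ and $q=v^2+\psi^-(v)$, and $v$ minimizes
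$$2v^2-4uv+\psi^+(v)+\psi^-(v)\quad\text{on }[0,1].$$
If $p>q$, then $u=2$ and hence $v=1$. This contradicts $\psi^+(1)=0$. If $p<q$, then $u=-1$ and $v=0$, which contradicts $\psi^-(0)=0$. So $\psi^+(v)=\psi^-(v)$.

Suppose that this common value is positive. Let $I$ be an imposed interval of lowest level containing $v$. Any imposed interval $I'\ni v$ of the opposite sign has a strictly higher level $j'$. Each endpoint of $I$ is a multiple of $3\cdot9^{-j'}$ and is not the anchor of $I'$. It is therefore at distance at least $2\cdot9^{-j'}$ from the centre of $I'$. Hence
$$\psi_I(v)>\big(\tfrac43\,9^{-j'}\big)^2>\big(\tfrac23\,9^{-j'}\big)^2\ge\psi_{I'}(v),$$
contradicting $\psi^+(v)=\psi^-(v)$. ∎

### 4.2 Equilibrium selection revisited

**Theorem 3.** For every $N\ge9$ and every selection rule for the game (9), there is a law $\mathbb P$ satisfying Assumption 1 with $r=1$ such that
$$\mathbb E\,V(\hat x)\ge9^{-6}\,\frac{\lfloor\log_9N\rfloor}N.$$

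*Proof.* Let $k=\lfloor\log_9N\rfloor$. There are at most $9^k\le N$ groups of level at most $k$. In each, choose one interval uniformly and independently, and give it probability $9^{-5}/N$. Give the remaining probability to a vacuous constraint.

Each $v\in[0,1]$ lies in the $k$ intervals $I_{j,\lfloor9^jv+1/2\rfloor}$, $1\le j\le k$. Their indices are monotone in $v$, so the list of their groups takes at most $9^k$ values.

Any $s$ given groups are all sampled with probability at most $9^{-5s}$. The probability that some list has at least $k/2$ sampled groups is therefore at most $9^k2^k9^{-5k/2}\le2/27$.

Outside this event, the list of the selected equilibrium contains at least $k/2$ unsampled groups. Given the sample, the choice in each unsampled group is still uniform. By Lemma 2, the average of $\mathbb E\,V(\hat x)$ over the choices is at least
$$\frac{25}{27}\cdot\frac k2\cdot\frac13\cdot\frac{9^{-5}}N\ge9^{-6}\,\frac kN.$$
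Some fixed choice attains this bound. ∎

We have not tried to optimize the constant.

## 5. Concluding remarks

Replacing the violation probability of an equilibrium by that of the worst feasible point costs only a constant factor in worst-case sample size, over convex games with affine constraints and in the range of Theorem 1. For selection rules with $r=1$, the asymptotic ratio of the two worst-case violations tends to one as $d$ grows. These statements concern the quantity $\mathbb V(\Pi_N)$. They do not say that its bound through the number of facets is tight. A guarantee of the form (1) requires further structure, such as uniqueness of the sampled equilibrium.

Two questions remain. A gap of one separates the constants in Theorem 2. Also, our lower bounds use exact best-response conditions, and we have not quantified the tolerance under which they persist.

## 6. Appendix

The following published results were used in Section 3.

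**Fact A** (Hopf's extension theorem; Guillemin and Pollack, 1974, Chapter 3). Let $\Omega$ be a compact, connected, oriented $3$-manifold with boundary. A continuous map $\partial\Omega\to\mathbb S^2$ extends continuously to $\Omega$ if and only if its total degree is zero.

**Fact B** (Blumer et al., 1989). Suppose that a class of events has at most $G$ traces on any $2N$ points, and that $N\ge8/\epsilon$. The probability that $N$ i.i.d. points miss some event of the class of probability greater than $\epsilon$ is at most $2G\,2^{-\epsilon N/2}$.

**Fact C** (Clarkson and Shor, 1989). Let $H_1,\dots,H_s\subset\mathbb R^d$ be closed halfspaces with a common point. Among the sets $\{i:x\notin H_i\}$, $x\in\mathbb R^d$, at most $C_d\,s^{\lfloor d/2\rfloor}(k+1)^{\lceil d/2\rceil}$ have size at most $k$, where $C_d$ depends only on $d$.

Fact C is the polar form of their bound on $(\le k)$-sets. General position is not needed: fix one point for each pattern, enlarge the halfspaces slightly, and then perturb them without changing these patterns.
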